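# Asymptotic normality of the Nadaraya-Watson estimator for arbitrary mixtures of weakly dependent functional processes: a spectral criterion for ergodic errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider kernel regression on a functional covariate obtained by observing a weakly dependent stationary process through a sequence of regimes, with errors independent of the covariate. Aspirot, Bertin and Perera stated a central limit theorem for weakly dependent errors and finitely many regimes with limiting frequencies. Under explicit mixing and small-ball conditions on the stationary process, we find the asymptotic law for arbitrary regimes and for arbitrary errors with uniformly integrable squares.

Suppose next that the errors are stationary and ergodic, and that two regimes have different kernel means at arbitrarily small bandwidths. We prove that the centered estimator has its usual rate, for all admissible regime sequences and bandwidths, if and only if the errors have finite variance and a bounded spectral density. If visits to small balls do not cluster, and the errors are square integrable and almost surely non-zero, the same condition is necessary and sufficient for the studentized estimator to be always asymptotically standard normal.

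Keywords: Kernel regression, functional data, non-stationarity, ergodic errors, spectral density, studentization.

AMS subject classification: 62G08, 62G20, 60F05, 60G10.

## 1 Introduction

Let $\mathcal D$ be a linear space with a semi-norm $\|\cdot\|$. The observations $(X_i,Y_i)\in\mathcal D\times\mathbb R$ follow the model

$$Y_i=\phi(X_i)+\varepsilon_i,\qquad X_i=\varphi(\xi_i,z_i),\qquad i=1,\dots,n. \tag{1}$$

Here $\xi$ is a stationary process, the errors $\varepsilon$ are independent of $\xi$, and $z_i$ is the unobserved regime at time $i$. We are concerned with the limit law, at a fixed $x\in\mathcal D$, of

$$\widehat\phi_n=\frac{\sum_{i=1}^nK_iY_i}{\sum_{i=1}^nK_i},\qquad K_i=K\Big(\frac{\|X_i-x\|}{h_n}\Big), \tag{2}$$

where $K$ is a kernel, $h_n$ is a bandwidth and $0/0=0$.

For stationary functional data, asymptotic normality of (2) was proved under strong mixing by Masry [2], and recently in product metric spaces by Schafgans and Zinde-Walsh [3]. Laïb and Louani [4] treat ergodic covariates with martingale difference errors, and Kurisu [5] treats locally stationary mixing data. Model (1) is that of Aspirot, Bertin and Perera [1]. Their Theorems 1 and 2 require finitely many regimes, limiting frequencies approached at a prescribed speed, and weak dependence of an array that contains the errors.

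For real covariates, more is known about dependent errors. Csörgő and Mielniczuk [6], Mielniczuk and Wu [7] and Kulik and Lorek [8] showed that long memory leaves the limit unchanged when the bandwidth is small. Closest to us are [8, Proposition 2.1] and the theorem of Longla and Peligrad [9]. The latter allows any stationary ergodic errors with finite variance, provided that the covariates are i.i.d. and $h_n\operatorname{Var}(\sum_{i\le n}\varepsilon_i)/n\to0$. Related randomized limit theorems are in [10]. In [6]–[9] the covariates are stationary.

Our purpose is to determine which errors are compatible with a non-stationary covariate of the form (1). Theorem 1 gives the asymptotic law without limiting frequencies for the regimes, whose number may be infinite, and without mixing or stationarity of the errors. Corollary 1 deduces the conclusions of [1], and Theorem 2 gives confidence intervals computable from the data.

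The main result is Theorem 3. It concerns stationary ergodic errors and any model satisfying $(B_1)$–$(B_4)$ below. The usual rate holds for all admissible regime sequences and bandwidths exactly when the errors have a bounded spectral density. Under the additional conditions stated there, the same is true of the usual normal limit. Thus a second-order property of the errors replaces weak dependence, and it cannot be weakened. The variance of the partial sums is no longer the right quantity, because the regimes can resonate with the errors at any frequency. For Gaussian errors and finitely many regimes, Theorem 4 gives the exact condition at a prescribed bandwidth. Resonance between design and error spectra is classical for least squares [11], but to our knowledge these characterizations are new.

We do require $\xi$ to be weakly dependent. The merely ergodic covariates of [4] and the long memory covariates of [7, 8] are not covered.

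Section 2 contains a central limit theorem for triangular arrays with arbitrary multipliers. Section 3 states the assumptions and results. Section 4 discusses the network measurements that motivated [1], and Section 5 contains the proofs.

## 2 Preliminaries

Indices $i,j$ run over $\{1,\dots,n\}$, and dependence on $n$ is often omitted. All maps are measurable. We write $\Rightarrow$ for convergence in law and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ may change from line to line.

### 2.1 Notion of weakly dependent envelope

Let $\mathcal F_i^-=\sigma(\xi_l:l\le i)$ and $\mathcal F_j^+=\sigma(\xi_l:l\ge j)$. Denote by $\alpha(k)$ and $\rho(k)$ the suprema over $i$ of the strong mixing coefficient and of the maximal correlation between $\mathcal F_i^-$ and $\mathcal F_{i+k}^+$.

Let $H_i=H_{ni}\ge0$ be square integrable functions of $\xi_i$. Put $\theta_{ii}=EH_i^2$ and, for $i<j$,

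$$\theta_{ij}=\theta_{ji}=\sup|E(UV)-EU\,EV|.$$

The supremum is over complex $\mathcal F_i^-$-measurable $U$ with $|U|\le H_i$ and complex $\mathcal F_j^+$-measurable $V$ with $|V|\le H_j$.

**Definition 1.** *Let $N=N_n\to\infty$. The array $(H_i)$ is a weakly dependent envelope of size $N$ if*

*$(H_1)$ $\sum_iEH_i^2=O(N)$ and $\lim_{J\to\infty}\limsup_nN^{-1}\sum_iE[H_i^21_{\{H_i>J\}}]=0$;*

*$(H_2)$ $\lim_{L\to\infty}\limsup_nN^{-1}\sum_{|i-j|>L}\theta_{ij}=0$.*

*It is unclustered if $N^{-1}\sum_{i\ne j}\theta_{ij}\to0$. A sequence of positive integers $b=b_n$ is a proper lag if $b=o(\sqrt N)$ and either $b\to\infty$ or the envelope is unclustered.*

Since $\theta_{ij}\le(\theta_{ii}+\theta_{jj})/2$, conditions $(H_1)$ and $(H_2)$ give

$$\Theta_n:=N^{-1}\sum_{i,j}\theta_{ij}=O(1). \tag{3}$$

### 2.2 Central limit theorem for triangular arrays with arbitrary multipliers

Let $W_i=W_{ni}$ be real functions of $\xi_i$ with $|W_i|\le H_i$. Let $(\varepsilon_i)$ be independent of $\xi$, and let a subscript $\varepsilon$ denote conditioning on this whole sequence. Set

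$$S_n=N^{-1/2}\sum_i\varepsilon_i(W_i-EW_i),\qquad V_n=N^{-1}\sum_{i,j}\varepsilon_i\varepsilon_j\operatorname{Cov}(W_i,W_j), \tag{4}$$

so that $V_n=E_\varepsilon S_n^2$. We call $V_n$ *non-degenerate* if $\lim_{\delta\downarrow0}\limsup_nP(V_n\le\delta)=0$. The Bartlett form (see [12]) of $u\in\mathbb R^n$ is

$$Q_b(u)=\sum_{i,j}\big(1-|i-j|/b\big)_+u_iu_j.$$

**Proposition 1.** *Assume $(H_1)$ and $(H_2)$, and let $(\varepsilon_i^2)$ be uniformly integrable. Then $EV_n=O(1)$, and the following hold.*

*(a) For every $T>0$, $\sup_{|t|\le T}|E_\varepsilon e^{\mathrm itS_n}-e^{-t^2V_n/2}|\to0$ in probability.*

*(b) If $V_n$ is non-degenerate, $\sup_y|P_\varepsilon(S_n\le y\sqrt{V_n})-\Phi(y)|\to0$ in probability.*

*(c) If $b$ is a proper lag and $u_i=\varepsilon_i(W_i-EW_i)$, then $N^{-1}Q_b(u)-V_n\to0$ in $L^1$.*

### 2.3 Notions concerning the errors and the regimes

Let $\Lambda_n$ be the largest eigenvalue of $(E\varepsilon_i\varepsilon_j)_{i,j\le n}$. Stationary always means strictly stationary. For stationary square integrable errors, the spectral measure $\nu$ is defined by

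$$\gamma(l):=E\varepsilon_0\varepsilon_l=\int e^{\mathrm il\lambda}\,\nu(d\lambda).$$

We have $\Lambda_n\le\sum_{|l|<n}|\gamma(l)|$. If $\nu$ has a bounded density, then $E\varepsilon_0=0$ and $\sup_n\Lambda_n<\infty$.

For the errors, *ergodic*, *weakly mixing* and *mixing* have their meaning in ergodic theory and involve no rate. We use two standard facts [13]. A pair of independent stationary processes, one mixing and one ergodic, is ergodic. An ergodic stationary Gaussian sequence is weakly mixing.

Following [1], a finitely valued regime sequence is *regular* if, for every $l$, the empirical frequencies of $(z_i,z_{i+l})$ converge to limits $q_l(z,z')$. For a random sequence, the convergence is almost sure and the limits are non-random. We write $q(z)=q_0(z,z)$.

## 3 Results

The regimes form a deterministic sequence in an arbitrary set $\mathcal Z$. A random sequence independent of $(\xi,\varepsilon)$ is handled by conditioning on it. In Theorems 1 and 2 we allow the more general model

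$$Y_i=\phi(X_i)+s_i\varepsilon_i,\qquad s_i=s(\xi_i,z_i),$$

and $\xi$ need not be stationary. Model (1) is the case $s\equiv1$.

Let $A_i=\{\|X_i-x\|\le h_n\}$, $p_i=P(A_i)$ and $m_i=E(K_is_i)$. Define

$$N=\sum_ip_i,\qquad F_n=\sum_iK_i,\qquad\mu_n=EF_n,\qquad\pi_n=N^{-1}\sum_im_i^2,$$

$$\bar\phi_n=\mu_n^{-1}\sum_iE[K_i\phi(X_i)],\qquad\omega_n=\sup_{\|u-x\|\le h_n}|\phi(u)-\phi(x)|.$$

Thus $N$ is the expected number of observations in the window. The normalized estimator and its drift are

$$G_n=N^{-1/2}F_n(\widehat\phi_n-\bar\phi_n),\qquad D_n=N^{-1/2}\sum_im_i\varepsilon_i.$$

The variables $S_n$ and $V_n$ are given by (4) with $W_i=K_is_i$.

### 3.1 Assumptions

The first assumptions concern a given regime sequence and bandwidth.

$(A_1)$ $0\le K\le1$, $K$ vanishes outside $[0,1]$, $h_n\to0$, $N\to\infty$ and $\liminf_n\mu_n/N>0$.

$(A_2)$ $\phi$ is continuous at $x$.

$(A_3)$ $H_i=1_{A_i}\max(1,|s_i|)$ is a weakly dependent envelope of size $N$.

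$(A_4)$ The sequence $(\varepsilon_i^2)$ is uniformly integrable.

Assumption $(A_3)$ does not involve $\varepsilon$. It can be checked as follows.

**Proposition 2.** *Let $N\to\infty$. Suppose either that $s$ is bounded, and put $d=1$, or that $EH_i^r\le Cp_i$ for some $r>2$, and put $d=1-2/r$. Then $(A_3)$ holds in each of the following cases.*

*(a) $\sum_k\rho(k)<\infty$.*

*(b) $\max_ip_i\to0$, $E(H_iH_j)\le C\max(p_i,p_j)^2$ for $i\ne j$, and $\sum_{k>L}\alpha(k)^d=o(L^{-d})$.*

*In case (b) the envelope is unclustered.*

The second group of assumptions concerns model (1) itself. Write

$$p(h,z)=P(\|\varphi(\xi_0,z)-x\|\le h),\qquad\psi(h)=\sup_zp(h,z),\qquad\psi_n=\psi(h_n),$$

$$K_i(h,z)=K(\|\varphi(\xi_i,z)-x\|/h),\qquad m(h,z)=EK_0(h,z).$$

$(B_1)$ $s\equiv1$, $\xi$ is stationary, $\phi$ is continuous at $x$, $0\le K\le1$, $K$ vanishes outside $[0,1]$, and $\psi(h)\to0$ as $h\to0$.

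$(B_2)$ One of the following holds.

- $(B_2^\rho)$ $\sum_k\rho(k)<\infty$.
- $(B_2^\alpha)$ $\alpha(k)=o(k^{-2})$ and, for small $h$ and all $l\ge1$, $z$, $z'$,
$$P\big(\|\varphi(\xi_0,z)-x\|\le h,\ \|\varphi(\xi_l,z')-x\|\le h\big)\le C\max\{p(h,z),p(h,z')\}^2.$$

$(B_3)$ $m(h,z)\ge c\,p(h,z)$ for small $h$ and all $z$.

$(B_4)$ There are regimes $z^0,z^1$ such that $m(h,z^0)\ne m(h,z^1)$ for arbitrarily small $h$.

A pair consisting of a regime sequence and a bandwidth is *admissible* if $h_n\to0$ and $N\to\infty$. By Proposition 2, $(B_1)$–$(B_3)$ imply $(A_1)$–$(A_3)$ for every admissible pair. They also give $\pi_n\le\psi_n\to0$.

Remarks on the assumptions:

- Condition $(B_3)$ is automatic if $K$ is bounded away from zero on $[0,1]$. Condition $(B_4)$ says that the non-stationarity is visible near $x$.

- Take one regime, $\varepsilon_i\equiv1$, $\xi_i=(X_i,s_i)$ and $E(s_i\mid X_i)=0$. This is the jointly mixing model of [2, 3], and $D_n=0$. For $\alpha(k)=O(k^{-a})$, Proposition 2(b) needs $a>1+1/d$, whereas [3] assumes $a>2/d$.

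- Our $(A_3)$ replaces Assumption $(A_4)$ of [1]. As stated, that assumption conflicts with the others in [1] when the small-ball probability $\psi_n$ tends to zero. Indeed, the vector $\tilde X_0^n$ of [1] is $O(\sqrt{\psi_n})$ outside an event of probability $O(\psi_n)$. Its truncation at a fixed level therefore tends to $0$ in $L^2$. Condition $(H_2)$(ii) of [1], applied to a single index, then forces $\tilde X_0^n\to0$ in $L^2$. But their $(A_1)$, $(A_2)$ and $(A_6)$ give a regime with kernel mean of order $\psi_n$. By Cauchy–Schwarz, the corresponding kernel coordinate has variance bounded away from zero. We avoid this by truncating before normalizing.

### 3.2 Asymptotic normality of $\widehat\phi_n$

We first describe the variance, then the limit law, and finally the necessary and sufficient conditions.

**Proposition 3.** *Assume $(A_1)$, $(A_3)$, $(A_4)$ and $s\equiv1$.*

*(a) If the envelope is unclustered and $\pi_n\to0$, then $V_n-N^{-1}\sum_i\varepsilon_i^2EK_i^2\to0$ in $L^1$. If also $\sup_iP(|\varepsilon_i|\le\delta)\to0$ as $\delta\downarrow0$, then $V_n$ is non-degenerate.*

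*(b) Let $\varepsilon$ be stationary. If it is mixing, or if it is weakly mixing and $\max_ip_i=O(N/n)$, then $V_n-EV_n\to0$ in $L^1$.*

**Theorem 1.** *Assume $(A_1)$–$(A_4)$. Then $F_n/\mu_n\to1$ in probability, $ED_n^2\le\pi_n\Lambda_n$, and for every $T>0$*

$$\sup_{|t|\le T}\Big|E_\varepsilon e^{\mathrm itG_n}-\exp\big(\mathrm itD_n-t^2V_n/2\big)\Big|\to0\quad\text{in probability}. \tag{5}$$

*Moreover:*

*(a) $G_n$ is tight if and only if $D_n$ is tight.*

*(b) If $\pi_n\Lambda_n\to0$ and $V_n$ is non-degenerate, then $G_n/\sqrt{V_n}\Rightarrow\mathcal N(0,1)$.*

*(c) Suppose $V_n-v_n\to0$ in probability, for constants $v_n$ bounded away from zero. Then $G_n/\sqrt{v_n}\Rightarrow\mathcal N(0,1)$ if and only if $D_n\to0$ in probability.*

The conclusions of Theorems 1 and 2 of [1], including the covariance terms in the variance, now follow.

**Corollary 1.** *Assume $(B_1)$ and $(B_2)$. Let $\mathcal Z$ be finite, and let the regimes be a regular random sequence independent of $(\xi,\varepsilon)$. Suppose that $h_n\to0$, $n\psi_n\to\infty$, and*

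$$\frac{m(h_n,z)}{\psi_n}\to a(z),\qquad\frac{E[K_0(h_n,z)K_l(h_n,z')]}{\psi_n}\to c_l(z,z'),\qquad f:=\sum_zq(z)a(z)>0.$$

*Let the errors be stationary, centered, square integrable and weakly mixing, with $\psi_n\Lambda_n\to0$. Then, with $\bar\phi_n$ computed given the regimes,*

$$\sqrt{n\psi_n}\,(\widehat\phi_n-\bar\phi_n)\Rightarrow\mathcal N(0,\sigma^2(x)),\qquad\sigma^2(x)=\frac1{f^2}\sum_{l\in\mathbb Z}\gamma(l)\sum_{z,z'}q_l(z,z')c_l(z,z').$$

*If $n\psi_n\omega_n^2\to0$, the centering may be replaced by $\phi(x)$. If the empirical regime frequencies satisfy $\sqrt{n\psi_n}\,(\hat q_n-E\hat q_n)=O_P(1)$, it may be replaced by the unconditional ratio $E\sum_iK_iY_i/E\sum_iK_i$.*

For studentization, let $\widehat Q_b$ be the value of $Q_b$ at the vector $(K_i(Y_i-\widehat\phi_n))_i$. Put

$$T_n(b)=F_n(\widehat\phi_n-\bar\phi_n)/\widehat Q_b^{1/2},$$

with $T_n(b)=\infty$ if $\widehat Q_b=0$. Let $\hat b$ be the largest power of $2$ not exceeding $(1+\sum_i1_{A_i})^{1/3}$.

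**Theorem 2.** *Assume $(A_1)$–$(A_4)$, that $\pi_n\Lambda_n\to0$, and that $V_n$ is non-degenerate. Then $T_n(b)\Rightarrow\mathcal N(0,1)$ for every proper lag with $b\,\omega_n^2\to0$. If $N\omega_n^2\to0$, then for every $y>0$*

$$P\Big(|\widehat\phi_n-\phi(x)|\le y\,\widehat Q_{\hat b}^{1/2}/F_n\Big)\to2\Phi(y)-1. \tag{6}$$

For independent observations with error variance $\sigma^2$, the classical limit theorem reads

$$\frac{F_n(\widehat\phi_n-\bar\phi_n)}{(\sum_iEK_i^2)^{1/2}}\Rightarrow\mathcal N(0,\sigma^2). \tag{7}$$

**Theorem 3.** *Fix a model satisfying $(B_1)$–$(B_4)$. Let $\varepsilon$ be stationary and ergodic, with no moment assumption. The following are equivalent.*

*(i) $E\varepsilon_0^2<\infty$ and $\nu$ has a bounded density.*

*(ii) $\sqrt N(\widehat\phi_n-\bar\phi_n)$ is tight for every admissible pair.*

*(iii) $\sqrt N(\widehat\phi_n-\bar\phi_n)$ is tight for every admissible pair whose regime sequence is regular and takes only the values $z^0,z^1$.*

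*If (i) fails, there is a pair as in (iii) for which $\sqrt N|\widehat\phi_n-\bar\phi_n|\to\infty$ in probability along a subsequence.*

*Suppose in addition that $(B_2^\alpha)$ holds. If $E\varepsilon_0^2<\infty$ and $P(\varepsilon_0=0)=0$, then (i) is also equivalent to*

*(iv) $T_n(1)\Rightarrow\mathcal N(0,1)$ for every admissible pair.*

*Again under $(B_2^\alpha)$, if $\varepsilon$ is mixing and not identically zero, then (i) is also equivalent to*

*(v) for some $\sigma^2\in(0,\infty)$, (7) holds for every admissible pair.*

*In that case $\sigma^2=E\varepsilon_0^2$.*

Errors satisfying (i) can be far from weakly dependent. Let $U,U'$ be independent and uniform on $[0,1]$, and set

$$\varepsilon_j=\cos2\pi\big(U+jU'+\sqrt2\,j(j-1)/2\big).$$

This sequence is generated by an ergodic skew shift of zero entropy, so it is determined by its remote past. Its terms are centered and pairwise independent, so (i) holds, and under $(B_2^\alpha)$ so does (iv).

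For an unbounded spectral density, the sufficient condition $\psi_n\Lambda_n\to0$ restricts the bandwidth. This restriction is exact for Gaussian errors.

**Theorem 4.** *Assume $(B_1)$ and $(B_2^\alpha)$, with $\mathcal Z$ finite. Fix $h_n\to0$ such that $n\psi_n\to\infty$ and $m(h_n,z)/\psi_n\to a(z)$, where the $a(z)$ are positive and not all equal. Let $\varepsilon$ be a stationary ergodic centered Gaussian sequence with variance $\sigma^2>0$. Then (7) holds for every regime sequence if and only if $\psi_n\Lambda_n\to0$.*

## 4 Application to quality of service estimation

### 4.1 Motivation and model

In [1], $X_i$ is the empirical distribution of interarrival times in a burst of probe packets, $Y_i$ is a measured delay, and $z_i$ is the load of the network. The load is often periodic, and the unexplained part of the delay may share its cycle. The following example shows the effect.

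Let $\mathcal Z=\{1,2\}$, let the $\xi_i$ be i.i.d. uniform on $[0,1]$, and let $\|X_i-x\|=\xi_i/z_i$. Take $K=1_{[0,1]}$ and $\phi$ continuous. Then $p_i=m_i=z_ih_n$ for $h_n\le1/2$. Let $g$ be standard fractional Gaussian noise with Hurst index $\kappa\in(1/2,1)$, and put $\varepsilon_i=(-1)^ig_i$. Proposition 3 gives $V_n\to1$ in probability.

The covariances of $g$ are positive and decreasing, so $\operatorname{Var}(\sum_i\varepsilon_i)\le n$. Under constant load, therefore, $D_n\to0$ and $G_n\Rightarrow\mathcal N(0,1)$ for every admissible bandwidth.

Now let the load alternate: $z_i=(3+(-1)^i)/2$. Then

$$\sum_iz_i\varepsilon_i=\tfrac32\sum_i\varepsilon_i+\tfrac12\sum_ig_i,\qquad ED_n^2\sim h_nn^{2\kappa-1}/6.$$

For $h_n=cn^{1-2\kappa}$, formula (5) gives $G_n\Rightarrow\mathcal N(0,1+c/6)$. For bandwidths of larger order, $G_n$ is not tight. The partial sums of the errors give no warning of this.

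### 4.2 Confidence procedure

The interval in (6) uses only the pairs $(X_i,Y_i)$, so the load need not be observed or modeled. As an illustration, assume $(B_1)$, $(B_2^\alpha)$ and $(B_3)$, with $p(h,z)\asymp h^w$ uniformly in $z$ and $\phi$ Hölder of order $\beta$. Let the errors be stationary, with $P(\varepsilon_0=0)=0$ and $|\gamma(l)|\le C(1+|l|)^{-\tau}$ for some $\tau\in(0,1)$. By Proposition 3(a) and Theorem 2, (6) holds for every load sequence when $h_n=n^{-a}$ and

$$\max\Big\{\frac1{w+2\beta},\frac{1-\tau}w\Big\}<a<\frac1w.$$

This range is never empty.

## 5 Proof of the propositions and theorems

### 5.1 Proof of Proposition 1

We condition on the multipliers, as in [9]. The comparison with independent blocks follows Newman [14], and the telescoping device comes from the dependent Lindeberg method [15, 16].

Put $M=\sup_iE\varepsilon_i^2$, $\zeta_i=N^{-1/2}\varepsilon_iW_i$ and $\tau_{ij}=N^{-1}|\varepsilon_i\varepsilon_j|\theta_{ij}$. Then $E\tau_{ij}\le M\theta_{ij}/N$.

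**Lemma 1.** *Let $I,I'$ be index sets with $\max I<\min I'$, and let $f,g:\mathbb R\to\mathbb C$ be Lipschitz. Then*

$$\Big|\operatorname{Cov}_\varepsilon\Big(f\big(\textstyle\sum_{i\in I}\zeta_i\big),g\big(\sum_{j\in I'}\zeta_j\big)\Big)\Big|\le\operatorname{Lip}(f)\operatorname{Lip}(g)\sum_{i\in I,\,j\in I'}\tau_{ij}.$$

*Proof.* Write $f(\sum_I\zeta_i)-f(0)=\sum_{i\in I}U_i$, where

$$U_i=f\Big(\sum_{l\in I,\,l\le i}\zeta_l\Big)-f\Big(\sum_{l\in I,\,l<i}\zeta_l\Big).$$

For fixed $\varepsilon$, the variable $U_i$ is $\mathcal F_i^-$-measurable and $|U_i|\le\operatorname{Lip}(f)N^{-1/2}|\varepsilon_i|H_i$. Telescope $g$ from the right to obtain $\mathcal F_j^+$-measurable terms with the analogous bound. Now apply the definition of $\theta_{ij}$ to each pair. □

Since $\varepsilon$ is fixed in this argument, the lemma also applies to conditionally centered sums.

*Step 1: blocks.* Fix a proper lag $b$; one example is $\lceil N^{1/3}\rceil$. For $0\le r<b$, let $\mathcal P_r$ be the partition of $\{1,\dots,n\}$ induced by the intervals $(r+kb,r+(k+1)b]$, $k\in\mathbb Z$. Two indices $i,j$ share a block for exactly $(b-|i-j|)_+$ values of $r$. Hence

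$$Q_b(u)=\frac1b\sum_{r=0}^{b-1}\sum_{B\in\mathcal P_r}\Big(\sum_{i\in B}u_i\Big)^2. \tag{8}$$

Set $S_B=\sum_{i\in B}(\zeta_i-E_\varepsilon\zeta_i)$, $v_B=E_\varepsilon S_B^2$ and $V_{n,r}=\sum_{B\in\mathcal P_r}v_B$. Let $\Gamma_r$ be the sum of $\tau_{ij}$ over ordered pairs lying in different blocks of $\mathcal P_r$. Then $|V_{n,r}-V_n|\le\Gamma_r$. Each of $EV_n$, $EV_{n,r}$ and $E\Gamma_r$ is at most $M\Theta_n$, which is bounded by (3).

For every integer $L\ge0$,

$$\frac1b\sum_rE\Gamma_r\le M\Big(\frac Lb\,\Theta_n+\frac1N\sum_{|i-j|>L}\theta_{ij}\Big).$$

Use $(H_2)$ if $b\to\infty$, and take $L=0$ in the unclustered case. This gives

$$b^{-1}\sum_rE\Gamma_r\to0. \tag{9}$$

*Step 2: the Lindeberg condition.* Fix $\eta\in(0,1)$ and put $\ell_r=\sum_{B\in\mathcal P_r}E_\varepsilon[S_B^21_{\{|S_B|>\eta\}}]$. We claim that

$$\max_rE\ell_r\to0. \tag{10}$$

Split $\zeta_i=\zeta_i'+\zeta_i''$ with $\zeta_i'=\zeta_i1_{\{|\varepsilon_i|\le J,\,H_i\le J\}}$, and split $S_B=S_B'+S_B''$ accordingly. For large $n$ we have $|S_B'|\le2bJ^2/\sqrt N\le\eta/2$. Then $|S_B|\le2|S_B''|$ on $\{|S_B|>\eta\}$, so

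$$\ell_r\le4\sum_BE_\varepsilon(S_B'')^2\le4(2L+1)\sum_iE_\varepsilon(\zeta_i'')^2+4\sum_{|i-j|>L}\tau_{ij}.$$

Also,

$$\sum_iE(\zeta_i'')^2\le C\sup_iE[\varepsilon_i^21_{\{|\varepsilon_i|>J\}}]+\frac MN\sum_iE[H_i^21_{\{H_i>J\}}].$$

Letting $n$, then $J$, then $L$ tend to infinity proves (10).

*Step 3: proof of (a) and (b).* By (9), choose a deterministic $r=r_n$ with $E\Gamma_r\to0$. Separating one block at a time and using Lemma 1, we get

$$\Big|E_\varepsilon e^{\mathrm itS_n}-\prod_BE_\varepsilon e^{\mathrm itS_B}\Big|\le t^2\Gamma_r.$$

Taylor's formula gives

$$|E_\varepsilon e^{\mathrm itS_B}-e^{-t^2v_B/2}|\le|t|^3\eta v_B+t^2E_\varepsilon[S_B^21_{\{|S_B|>\eta\}}]+t^4v_B^2.$$

Since $v_B\le\eta^2+\ell_r$, the supremum in (a) is at most

$$C_T\{\Gamma_r+\ell_r+(\eta+\ell_r)V_{n,r}\}.$$

Here $V_{n,r}$ is tight and $\eta$ is arbitrary, so (a) follows.

For (b), apply (a) with $T/\sqrt\delta$ on the event $\{V_n>\delta\}$. The conditional characteristic function of $S_n/\sqrt{V_n}$ thus tends to $e^{-t^2/2}$ locally uniformly, in probability. Every subsequence has a further subsequence along which this holds almost surely. The theorems of Lévy and Pólya then give (b).

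*Step 4: proof of (c).* Let $f(y)=\min(y^2,\eta^2)$, which has Lipschitz constant $2\eta$. By Lemma 1,

$$\operatorname{Var}_\varepsilon\sum_{B\in\mathcal P_r}f(S_B)\le\eta^2V_{n,r}+4\eta^2\Gamma_r.$$

Moreover $0\le S_B^2-f(S_B)\le S_B^21_{\{|S_B|>\eta\}}$. Hence, for every $r$,

$$E\Big|\sum_{B\in\mathcal P_r}S_B^2-V_n\Big|\le2E\ell_r+\eta\sqrt{5M\Theta_n}+E\Gamma_r.$$

Average over $r$, apply (8)–(10), and let $\eta\downarrow0$. □

### 5.2 Proof of Proposition 2

Since $H_i\in\{0\}\cup[1,\infty)$, the moment assumption gives $EH_i\le EH_i^2\le Cp_i$ and $(H_1)$.

In case (a), separating real and imaginary parts gives $\theta_{ij}\le\rho(|i-j|)(\theta_{ii}+\theta_{jj})$. This implies $(H_2)$.

In case (b), let $i\ne j$ and $p=\max(p_i,p_j)$. Directly, $\theta_{ij}\le E(H_iH_j)+EH_i\,EH_j\le Cp^2$. We also use the covariance inequality

$$|\operatorname{Cov}(U,V)|\le C\alpha^{1-2/r}\|U\|_r\|V\|_r,\qquad 2<r\le\infty,$$

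where $\alpha$ is the strong mixing coefficient between $U$ and $V$ [17]. It gives $\theta_{ij}\le C\alpha(|i-j|)^dp^{1-d}$. Assign each pair to an index at which the maximum $p$ is attained. For every $\eta>0$ we obtain

$$\sum_{i\ne j}\theta_{ij}\le C\sum_{i:\,p_i>0}\Big(\eta p_i+p_i^{1-d}\sum_{k>\eta/p_i}\alpha(k)^d\Big)\le C\eta N+o(N).$$

The last step uses $\max_ip_i\to0$. Hence the envelope is unclustered. □

### 5.3 Proof of Proposition 3

(a) The $L^1$ norm of the stated difference is at most $M(\pi_n+N^{-1}\sum_{i\ne j}\theta_{ij})$, which tends to $0$. By Cauchy–Schwarz and $(A_1)$,

$$cN\le\mu_n^2/N\le\sum_iEK_i^2\le N \tag{11}$$

for large $n$. Put $w_i=EK_i^2/\sum_jEK_j^2$. Markov's inequality gives

$$P\Big(\sum_iw_i\varepsilon_i^2<\delta^2/2\Big)\le P\Big(\sum_iw_i1_{\{|\varepsilon_i|\le\delta\}}>1/2\Big)\le2\sup_iP(|\varepsilon_i|\le\delta).$$

This proves non-degeneracy.

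(b) We argue as in the Blum–Hanson theorem [18]. By $(H_2)$ it suffices to treat one fixed lag $l$. Put $g_i=\varepsilon_i\varepsilon_{i+l}$ and $c_i=N^{-1}\operatorname{Cov}(K_i,K_{i+l})$. We must show that $\sum_ic_i(g_i-Eg_i)\to0$ in $L^1$.

We have $\sum_i|c_i|\le1$ and $c^*:=\max_i|c_i|\le\max_ip_i/N\to0$. By truncation in $L^1$ we may assume that the stationary sequence $g$ is bounded. Let $\gamma_g$ be its autocovariance. The variance of the sum is at most $\sum_{i,j}|c_ic_j\gamma_g(i-j)|$, which is bounded by each of

$$(2L+1)c^*\gamma_g(0)+\sup_{|k|>L}|\gamma_g(k)|\qquad\text{and}\qquad c^*\sum_{|k|<n}|\gamma_g(k)|.$$

Under mixing, $\gamma_g(k)\to0$, and we use the first bound. In the other case $\sum_{|k|<n}|\gamma_g(k)|=o(n)$ and $c^*=O(1/n)$, and we use the second. □

### 5.4 Proof of Theorem 1 and Corollary 1

Since $\operatorname{Var}F_n\le N\Theta_n$ and $\mu_n\ge cN$, we have $F_n/\mu_n\to1$ in probability. Next,

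$$G_n=N^{-1/2}\sum_iK_is_i\varepsilon_i+R_n,\qquad R_n=N^{-1/2}\sum_iK_i(\phi(X_i)-\bar\phi_n). \tag{12}$$

This also holds when $F_n=0$. By the definition of $\bar\phi_n$, we have $ER_n=0$ and $|\bar\phi_n-\phi(x)|\le\omega_n$. Hence $|K_i(\phi(X_i)-\bar\phi_n)|\le2\omega_nH_i$, and

$$ER_n^2\le4\omega_n^2\Theta_n\to0. \tag{13}$$

No assumption on the errors has been used so far.

Thus $G_n=S_n+D_n+R_n$, and (5) follows from Proposition 1(a). The bound on $ED_n^2$ follows from the definition of $\Lambda_n$. Assertion (a) holds because $S_n$ is bounded in $L^2$, and (b) follows from Proposition 1(b).

In (c), $v_n$ is bounded because $V_n$ is tight. By (5),

$$Ee^{\mathrm itG_n/\sqrt{v_n}}=e^{-t^2/2}\,Ee^{\mathrm itD_n/\sqrt{v_n}}+o(1).$$

The right side tends to $e^{-t^2/2}$ for all $t$ exactly when $D_n\to0$ in probability. This proves Theorem 1.

For the corollary, fix a regime path with the stated limiting frequencies. Then $\mu_n/(n\psi_n)\to f$ and $\mu_n\le N\le n\psi_n$. So Theorem 1 and Proposition 3(b) apply, and $ED_n^2\le\psi_n\Lambda_n\to0$. Moreover,

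$$\frac{N}{n\psi_n}EV_n=\sum_l\gamma(l)\,\frac1{n\psi_n}\sum_{i:\,1\le i+l\le n}\operatorname{Cov}(K_i,K_{i+l})\to f^2\sigma^2(x).$$

Indeed, each term converges, and $(H_2)$ controls the absolute values of the tails. By (5), $(N/(n\psi_n))^{1/2}G_n\Rightarrow\mathcal N(0,f^2\sigma^2(x))$. Divide by $F_n/(n\psi_n)$, which tends to $f$, and integrate over the path. This gives the stated limit.

The first change of centering follows from $|\bar\phi_n-\phi(x)|\le\omega_n$. For the second, write

$$\bar\phi_n-\phi(x)=\frac{\sum_z\hat q_n(z)\beta_n(z)}{\sum_z\hat q_n(z)m(h_n,z)/\psi_n},$$

where the $\beta_n(z)$ are deterministic and $|\beta_n(z)|\le\omega_n$. The unconditional ratio has the same expression with $E\hat q_n$ in place of $\hat q_n$. Both denominators tend to $f$. The two centerings therefore differ by $O_P(\omega_n(n\psi_n)^{-1/2})$, which is negligible. □

### 5.5 Proof of Theorem 2

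By Theorem 1, $\widehat\phi_n-\bar\phi_n=O_P(N^{-1/2})$. Write $K_i(Y_i-\widehat\phi_n)=u_i+u_i'+u_i''$, where

$$u_i=\varepsilon_i(K_is_i-m_i),\qquad u_i'=\varepsilon_im_i,\qquad u_i''=K_i(\phi(X_i)-\widehat\phi_n).$$

By (8), $Q_b^{1/2}$ is a semi-norm, and

$$N^{-1}EQ_b(u')\le\pi_n\Lambda_n\to0.$$

By (8) and Cauchy–Schwarz,

$$N^{-1}Q_b(u'')\le\frac{bF_n}N\big(2\omega_n+|\widehat\phi_n-\bar\phi_n|\big)^2=O_P(b\omega_n^2+b/N)=o_P(1).$$

Proposition 1(c) now gives $\widehat Q_b/N-V_n\to0$ in probability. Together with Theorem 1(b) and non-degeneracy, this proves the first assertion.

Suppose that $N\omega_n^2\to0$, and let $b_n$ be the largest power of $2$ not exceeding $(1+N)^{1/3}$. The count $\sum_i1_{A_i}$ has mean $N$ and variance at most $N\Theta_n$. So $\hat b\in\{b_n/2,b_n,2b_n\}$ with probability tending to one. The preceding argument applies to these three deterministic lags, hence $\widehat Q_{\hat b}/N-V_n\to0$ in probability. Finally,

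$$N^{-1/2}F_n|\bar\phi_n-\phi(x)|=O_P(\sqrt N\omega_n)=o_P(1).$$

This proves (6). □

### 5.6 Proof of Theorem 3

Necessity rests on the next lemma. It shows that an arbitrarily small bias in a fair coin is enough to resonate with an unbounded spectrum.

**Lemma 2.** *Let $(y_i)$ be a stationary ergodic sequence that does not satisfy (i), and suppose it is measurable with respect to a $\sigma$-field $\mathcal G$. Let $(U_i)$ be i.i.d. uniform on $[0,1]$ and independent of $\mathcal G$. Let $\delta\in(0,1]$ and $R,\eta>0$.*

*Then there is a $[-1,1]$-valued process $(a_i)$, independent of $\mathcal G\vee\sigma(U)$, such that $\chi_i=1_{\{U_i\le(1+\delta a_i)/2\}}$ satisfies*

$$\limsup_nP\Big(\Big|n^{-1/2}\sum_i\chi_iy_i+C_n\Big|\le R\Big)<\eta$$

*for all $\mathcal G$-measurable real variables $C_n$.*

*Proof.* Suppose first that $Ey_0^2<\infty$. For $0<r<1$ put

$$\mathsf P(r,\lambda)=\sum_{l\in\mathbb Z}r^{|l|}E(y_0y_l)\cos l\lambda.$$

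As $r\uparrow1$, the non-negative measures $\mathsf P(r,\lambda)\,d\lambda/2\pi$ converge weakly to the spectral measure of $y$. That measure has no bounded density, so $\mathsf P$ is unbounded.

Fix $r$ and $\lambda$. Let $(\vartheta_i)$ be the following stationary Markov chain on the circle. At each step it rotates by $\lambda$ with probability $r$, and otherwise it is redrawn uniformly. Put $a_i=\cos\vartheta_i$. Then $E\chi_i=1/2$, $\operatorname{Var}\chi_i=1/4$, and

$$\operatorname{Cov}(\chi_0,\chi_l)=\frac{\delta^2}8r^{|l|}\cos l\lambda,\qquad l\ne0.$$

Apply Proposition 1 to the process $(\vartheta_i,U_i)$, with $W_i=\chi_i$, $H_i=1$, $N=n$ and multipliers $y_i$. A redraw between times $i$ and $j$ makes the future independent of the past. Hence $\theta_{ij}\le2r^{|i-j|}$, and $(H_1)$ and $(H_2)$ hold. The $L^1$ ergodic theorem, applied at each lag, gives

$$V_n\to v:=\sum_l\operatorname{Cov}(\chi_0,\chi_l)E(y_0y_l)\ge\frac{\delta^2}8\mathsf P(r,\lambda)\quad\text{in }L^1.$$

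Choose $r,\lambda$ so that $R/\sqrt v<\eta$.

Given $\mathcal G$, the variable in the lemma is a translate of $S_n$. The law $\mathcal N(0,V_n)$ gives mass at most $R/\sqrt{V_n}$ to any interval of length $2R$. By Proposition 1(b), the upper limit in the lemma is at most $R/\sqrt v$.

Suppose now that $Ey_0^2=\infty$. Take $a_i=0$, and apply Proposition 1 with multipliers $y_i1_{\{|y_i|\le J\}}$. Then $V_n\to v=E[y_0^21_{\{|y_0|\le J\}}]/4$, and we choose $J$ so that $R/\sqrt v<\eta$. Given $\mathcal G$, the terms with $|y_i|>J$ are independent of $S_n$. They can be absorbed into the translation, and the same bound follows. □

Since $F_n/\mu_n\to1$ and $cN\le\mu_n\le N$ whatever the errors, we may replace $\sqrt N(\widehat\phi_n-\bar\phi_n)$ by $G_n$ in the theorem.

*Sufficiency.* Under (i), $(A_4)$ holds and $\pi_n\Lambda_n\le C\psi_n\to0$ for every admissible pair. Theorem 1(a) gives (ii), which implies (iii).

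Under $(B_2^\alpha)$ the envelope is unclustered, so $b=1$ is a proper lag. With their respective additional assumptions, (iv) follows from Proposition 3(a) and Theorem 2, and (v) follows from Proposition 3, (11) and Theorem 1(c), with $\sigma^2=E\varepsilon_0^2$.

*Each of (iv) and (v) implies (ii).* For (v), use (11). For (iv), note that $K_i^2\le K_i$ and that $\widehat\phi_n$ minimizes $t\mapsto\sum_iK_i(Y_i-t)^2$. Therefore

$$\widehat Q_1\le\sum_iK_i(Y_i-\phi(x))^2=O_P(N).$$

Hence $G_n=T_n(1)(\widehat Q_1/N)^{1/2}$ is tight.

*Necessity.* Suppose (i) fails. By $(B_4)$, choose $h^{(k)}\downarrow0$ such that

$$\Delta_i^{(k)}=K_i(h^{(k)},z^1)-K_i(h^{(k)},z^0)$$

has non-zero mean. Then $\bar p_k=\max\{p(h^{(k)},z^0),p(h^{(k)},z^1)\}$ is positive.

By $(B_2)$, $\xi$ is mixing. So $y_i^{(k)}=\Delta_i^{(k)}\varepsilon_i$ is stationary and ergodic. This sequence also fails (i). That is clear if $E\varepsilon_0^2=\infty$. Otherwise,

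$$E\big(y_0^{(k)}y_l^{(k)}\big)=\big(E\Delta_0^{(k)}\big)^2\gamma(l)+\operatorname{Cov}\big(\Delta_0^{(k)},\Delta_l^{(k)}\big)\gamma(l).$$

The last term is a positive definite sequence. So the spectral measure of $y^{(k)}$ dominates a positive multiple of $\nu$, and it cannot have a bounded density.

Apply Lemma 2 to each $y^{(k)}$, with $\mathcal G=\sigma(\xi,\varepsilon)$, one common sequence $(U_i)$, and

$$\delta=1/k,\qquad R=k+1,\qquad\eta=2^{-k},\qquad C_n=n^{-1/2}\sum_iK_i(h^{(k)},z^0)\varepsilon_i.$$

Let $Z_i^{(k)}$ be $z^1$ if $\chi_i^{(k)}=1$ and $z^0$ otherwise. Put $n_0=0$. Choose $n_k>n_{k-1}$ so large that $n_k\bar p_{k+1}\ge k$ and

$$P\Big(\Big|\sum_{i\le n_k}K_i(h^{(k)},Z_i^{(k)})\varepsilon_i\Big|\le(k+1)\sqrt{n_k}\Big)\le2^{-k},\qquad P\Big(\sum_{i\le n_{k-1}}|\varepsilon_i|>\sqrt{n_k}\Big)\le2^{-k}.$$

For $n_{k-1}<i\le n_k$, define $Z_i=Z_i^{(k)}$ and $h_i=h^{(k)}$. Since $0\le K\le1$, the events

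$$\mathcal E_k=\Big\{\Big|\sum_{i\le n_k}K_i(h_{n_k},Z_i)\varepsilon_i\Big|\le k\sqrt{n_k}\Big\}$$

satisfy $P(\mathcal E_k)\le2^{1-k}$. Consequently $\sum_kP(\mathcal E_k\mid Z)<\infty$ almost surely.

On the $k$th stretch, $1_{\{Z_i=z^1\}}$ differs from $1_{\{U_i\le1/2\}}$ only if $|U_i-1/2|\le1/(2k)$. By the strong law of large numbers, such indices almost surely have density zero. So $Z$ almost surely has the pattern frequencies of fair coin tossing, and in particular it is regular.

Fix a path of $Z$ with both properties. Since $Z$ is independent of $(\xi,\varepsilon)$, this path can serve as a deterministic regime sequence. For large $k$ and $n_{k-1}<n\le n_k$, we have $N\ge n\bar p_k/3\ge(k-1)/3$. So the pair is admissible.

Finally, $N\le n$. By (12), $|G_{n_k}|\ge k-|R_{n_k}|$ outside $\mathcal E_k$. By (13), $|G_{n_k}|\to\infty$ in probability, and (iii) fails. □

### 5.7 Proof of Theorem 4

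For every regime sequence, $cn\psi_n\le\mu_n\le N\le n\psi_n$. The errors are weakly mixing, so Proposition 3 gives $V_n-\sigma^2N^{-1}\sum_iEK_i^2\to0$ in probability. By (11) and Theorem 1(c), (7) is equivalent to $D_n\to0$ in probability. As $D_n$ is centered Gaussian, this means $ED_n^2\to0$. Sufficiency follows from $ED_n^2\le\psi_n\Lambda_n$.

For necessity we first show that

$$\Lambda_n\le\frac4n\sup_\lambda E\Big|\sum_je^{-\mathrm ij\lambda}\varepsilon_j\Big|^2. \tag{14}$$

Let $\mathsf F_n(u)=n^{-1}|\sum_{j=1}^ne^{\mathrm iju}|^2$ be the Fejér kernel, and let $A(u)=\sum_jt_je^{\mathrm iju}$ with $t\in\mathbb R^n$ a unit vector. The Fourier coefficients of $2\mathsf F_{2n}-\mathsf F_n$ equal $1$ up to order $n$, and $\mathsf F_{2n}\le2\mathsf F_n$. With convolution taken with respect to $du/2\pi$, it follows that

$$|A|^2=|A|^2*(2\mathsf F_{2n}-\mathsf F_n)\le4|A|^2*\mathsf F_n.$$

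Integrating against $\nu$ proves (14).

Choose $z^0,z^1$ with $a(z^0)\ne a(z^1)$. Then $d_n=|m(h_n,z^1)-m(h_n,z^0)|\ge c\psi_n$ for large $n$. Let

$$M_n=\max_{z\in\{z^0,z^1\}^n}\Big\|\sum_im(h_n,z_i)\varepsilon_i\Big\|_2.$$

Every $t\in[-d_n,d_n]^n$ is a difference of two points of the cube with vertices $(m(h_n,z_i))_i$. By convexity, $\|\sum_it_i\varepsilon_i\|_2\le2M_n$. Apply this to $t_j=d_n\cos j\lambda$ and to $t_j=d_n\sin j\lambda$. Then (14) gives

$$M_n^2\ge nd_n^2\Lambda_n/32\ge cn\psi_n^2\Lambda_n.$$

Suppose that $\psi_n\Lambda_n\not\to0$. Choose $n_k$ with $\psi_{n_k}\Lambda_{n_k}\ge c$ and $n_{k-1}=o(\sqrt{n_k})$. On $(n_{k-1},n_k]$, let the regimes agree with a maximizer for $M_{n_k}$. The first $n_{k-1}$ terms change the norm by at most $n_{k-1}\psi_{n_k}\sigma$. This is $o(M_{n_k})$, because $\Lambda_n\ge\sigma^2$. Hence, for $n=n_k$,

$$ED_n^2\ge(1-o(1))\frac{M_n^2}{n\psi_n}\ge c\,\psi_n\Lambda_n.$$

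So $ED_n^2$ does not tend to zero, and (7) fails for this regime sequence. □
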